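# Denoising Score Matching with Coupled Noise: Finitely Many Noise Samples Can Equal Infinitely Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning curves of Denoising Score Matching (DSM) depend on the number $m$ of noise samples per data sample. We ask how much of this dependence is caused by drawing the noise samples independently. We keep each noise sample exactly Gaussian, so that the loss stays unbiased, and choose their joint law. The score has $p$ random features, the data are $n$ Gaussian points in dimension $d$, and $n,p,d$ grow proportionally. If $\lim p/n<1$ and the noise level is small, one coupled noise sample per data sample gives *exactly* the $m=\infty$ minimizer, with high probability. For ReLU features at any noise level and any ratio $p/n$, a finite $m$, independent of $d$, reproduces the *entire* $m=\infty$ loss function. Conversely, no choice of noise vectors reproduces the ReLU minimizer unless $nm\ge p-d/2-O(1)$. The largest width at which one noise sample can replace infinitely many therefore lies, at low noise, asymptotically between $n$ and $n+d/2$.

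## 1 INTRODUCTION

A diffusion model is trained by adding Gaussian noise to data and learning to predict that noise. The ideal objective averages over all noise vectors, whereas a training run sees only finitely many. George, Veiga and Macris (2025) identified their number per data sample, $m$, as a parameter governing generalization and memorization. For a score with $p$ random features trained on $n$ samples, they computed the learning curves at $m=1$ and $m=\infty$. Their phase diagram has a crossover at $p=n$. Below it a larger $m$ improves generalization, and above it a larger $m$ strengthens memorization.

This theory assumes that the $nm$ noise vectors are independent. Unbiasedness of the loss requires only that each of them be Gaussian. Indeed, the U-Net experiments of the same paper draw their noise from a fixed set of $m$ vectors. This suggests a question: *if the joint law of the noise samples may be chosen, how many are needed to do the work of infinitely many?* One might expect a coupling only to reduce the Monte Carlo error. We show that it can remove the error altogether, in all of the order $d^2$ coefficients of the loss at once.

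### 1.1 Main Contributions

Let $n/d\to\psi_n$ and $p/d\to\psi_p$.

- **One noise sample suffices in the generalization phase.** If $\psi_p<\psi_n$ and the diffusion time $t$ is below a constant, a coupling makes the $m=1$ and $m=\infty$ minimizers equal (Theorem 3.2). The test error is then bounded as $t\to0$. With independent noise it is at least of order $1/t$.
- **Finitely many suffice in both phases.** For ReLU features and all $t,\psi_n,\psi_p$, a coupling with finite $m$ makes the two losses equal as functions of the weights. For large $\psi_n$, $m=2$ is enough (Theorem 3.4).
- **Lower bounds.** For ReLU features, equal minimizers require $m\psi_n\ge\psi_p-\frac12$, and equal losses require $m\psi_n\ge\psi_p^2/2$. These bounds hold for arbitrary noise vectors (Theorem 3.6).

### 1.2 Related Works

**Learning curves of DSM.** Urfin et al. (2026) extended the curves of George et al. (2025) to every finite $m$ and found an interpolation peak at $p\approx nm$. Their noise samples are independent. Bonnaire et al. (2025) and Latourelle-Vigeant et al. (2026) study training dynamics directly at $m=\infty$.

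**Variance reduction.** Control variates and antithetic pairs cancel the leading small-noise fluctuation of DSM (Song and Kingma, 2021; Meng et al., 2021). Couplings with fixed marginals have also been used for random features (Reid et al., 2024) and for the initial noise of a sampler (Jia et al., 2026). To our knowledge, no earlier coupling makes the DSM error vanish. Tchakaloff's theorem (see Bayer and Teichmann, 2006) gives an exact cubature rule for the loss with order $d$ weighted nodes per data sample. Our rules have a bounded number of nodes per data sample, equal weights and Gaussian marginals.

**Couplings with a constant sum.** The existence of such couplings is known as joint mixability (Wang and Wang, 2016). Walking in the kernel of a set of constraints is the idea of the cube method (Deville and Tillé, 2004) and of discrepancy algorithms (Lovett and Meka, 2015). Chewi et al. (2022) balance linear constraints with correlated Gaussians. Song (2026) uses Itô's formula to write a centered contraction of a Gaussian vector as an average of two Gaussian vectors. Saunderson et al. (2012) construct correlation matrices with a prescribed kernel of coherence below $1/2$. We use their ansatz, and show that for random features it works for every limit of $p/n$ below $1$.

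### 1.3 Our Techniques

**Steering Brownian motions.** We realize each noise vector as the endpoint of a Brownian motion. The Monte Carlo error is then a stochastic integral. We correlate the motions so that the integrand vanishes, and Lévy's characterization preserves the marginals.

**Two teams.** For the whole loss, we can control the integrand only near the final time. We therefore split the noise into two teams. The late increments of each team cancel the early error of the other.

**Transcendence degree.** The finite-$m$ ReLU loss is piecewise polynomial in the noise, while the $m=\infty$ loss has $\binom p2$ algebraically independent coefficients. Counting these gives the lower bounds, as in algebraic complexity theory (Bürgisser et al., 1997).

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Positive constants $c,C$ do not depend on $d$ and may change from line to line. "W.h.p." means with probability tending to one as $d\to\infty$.

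## 2 PRELIMINARIES

### 2.1 Random Features Model

The columns $x_i$ of $X\in\mathbb R^{d\times n}$ are i.i.d. $\mathcal N(0,I_d)$. Independently, the rows $w_k$ of $W\in\mathbb R^{p\times d}$ are i.i.d. $\mathcal N(0,I_d/d)$. The features are $\phi(y)=\varrho(Wy)$, with $\varrho$ acting entrywise.

Fix $t>0$ and put $a=e^{-t}$ and $b=\sqrt{1-e^{-2t}}$. The score model is $A\phi(y)/b$ with $A\in\mathbb R^{d\times p}$. This is the model of George et al. (2025), with scalar factors absorbed into $W$ and $A$. For $\lambda>0$ and $\phi_{ij}=\phi(ax_i+bz_{ij})$, the DSM loss is
$$\mathcal L^m(A)=\frac1{dnm}\sum_{i=1}^n\sum_{j=1}^m|A\phi_{ij}+z_{ij}|^2+\frac\lambda d\|A\|_F^2 .\tag{1}$$
Its minimizer is
$$\hat A^m=-(V^m)^T(U^m+\lambda I)^{-1},\qquad U^m=\frac1{nm}\sum_{i,j}\phi_{ij}\phi_{ij}^T,\qquad V^m=\frac1{nm}\sum_{i,j}\phi_{ij}z_{ij}^T .\tag{2}$$
Replacing the average over $j$ by an expectation over $z\sim\mathcal N(0,I_d)$ defines $\mathcal L^\infty,\hat A^\infty,U^\infty,V^\infty$. Gaussian integration by parts gives
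$$V^\infty=b\,\mathrm{diag}(\beta)W,\qquad \beta_k=\frac1n\sum_i\mathbb E_z\,\varrho'\big(w_k\cdot(ax_i+bz)\big).\tag{3}$$
The true score is $-y$, so the test error is $\mathcal E_{\rm test}(A)=\frac1d\mathbb E_{y\sim\mathcal N(0,I_d)}|A\phi(y)/b+y|^2$.

### 2.2 Noise Designs

Given $(X,W)$, a *design* is a joint law of $(z_{ij})$ under which every $z_{ij}$ is exactly $\mathcal N(0,I_d)$. The joint law may depend on $(X,W)$, but the law of each single noise vector does not. Every design satisfies $\mathbb E[\mathcal L^m(A)\mid X,W]=\mathcal L^\infty(A)$. Independent noise, antithetic pairs and a shared Gaussian pool are all designs.

## 3 MAIN RESULTS

Except in Theorem 3.6, we let $d\to\infty$ with $n/d\to\psi_n$ and $p/d\to\psi_p$, both in $(0,\infty)$.

**Assumption 3.1.** The activation $\varrho$ is Lipschitz and not affine, and $\mathbb E\varrho(g)=0$ for $g\sim\mathcal N(0,1)$.

As in George et al. (2025), ReLU means $\varrho(u)=\max(u,0)-\kappa$ with $\kappa=1/\sqrt{2\pi}$.

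### 3.1 Single Noise Sample per Data Sample

**Theorem 3.2.** *Let $\varrho$ satisfy Assumption 3.1 and let $\psi_p<\psi_n$. There is $t_0=t_0(\varrho,\psi_n,\psi_p)>0$ such that the following holds for every $0<t\le t_0$ and $\lambda>0$. W.h.p. over $(X,W)$, there is a design with $m=1$ under which*
$$\mathbb P\big(\hat A^1=\hat A^\infty\big)\ge1-e^{-d}.$$

**Corollary 3.3.** *In this setting, let $\lambda\le1$ and take $t_0$ small enough. W.h.p., $\mathcal E_{\rm test}(\hat A^1)\le C$ under this design, while $\mathcal E_{\rm test}(\hat A^1)\ge c/t$ under independent noise. The constants do not depend on $t$.*

The proofs are in Appendix B. To see the role of $p<n$, let $Z=[z_1,\dots,z_n]$. For small $t$, the matrix $V^\infty$ has order $b$, but $V^1\approx\phi(X)Z^T/n$ has order one under independent noise. When $p<n$, the rows of $Z$ can be placed in the kernel of $\phi(X)$, which removes this term. The proof continuously adjusts that kernel as the noise is generated, and so removes the remaining error as well.

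### 3.2 Finitely Many Noise Samples per Data Sample

**Theorem 3.4.** *Let $\varrho$ be ReLU and $t>0$. There is a finite $C_*$, depending only on $t$, $\psi_p$ and $\min(\psi_n,1)$, such that the following holds for every fixed $m\ge2$ with $m\psi_n\ge C_*$. W.h.p. over $(X,W)$, there is a design under which*
$$\mathbb P\big(\mathcal L^m(A)=\mathcal L^\infty(A)\text{ for all }A\text{ and }\lambda\big)\ge1-e^{-cd}.$$

The proof is in Appendix C.

**Remark 3.5.** On this event, any procedure that uses the training set only through the loss has the same output as at $m=\infty$. This covers the whole ridge path and the gradient flow trajectory studied by Bonnaire et al. (2025). It includes the memorization phase $\psi_p>\psi_n$.

### 3.3 How Many Noise Samples Are Necessary

**Theorem 3.6.** *Let $\varrho$ be ReLU and $d\ge3$, and fix $n,p,m,t,\lambda$. For almost every $(X,W)$, the following hold for all choices of vectors $z_{ij}\in\mathbb R^d$.*

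*(a) If $\mathcal L^m-\mathcal L^\infty$ is constant in $A$, then $nm\ge p(p-1)/(2d)$.*

*(b) If $\hat A^m=\hat A^\infty$, then $nm\ge p-\frac{d-1}2-\frac{2p}d$.*

*Moreover, if $p\ge d\ge4$ and the array $(z_{ij})$ is independent of $(X,W)$, then $\hat A^m\ne\hat A^\infty$ almost surely.*

The proof is in Appendix D. The last statement shows that antithetic pairs, shared pools and fixed quasi-Monte Carlo points are never exact in that range.

**Remark 3.7.** For ReLU at low noise, one noise sample reproduces $\hat A^\infty$ if $\psi_p<\psi_n$, and cannot if $\psi_p>\psi_n+\frac12$. At the value $\psi_n=20$ plotted by George et al. (2025), the boundary lies between $\psi_p=20$ and $\psi_p=20.5$.

## 4 DISCUSSION AND FUTURE WORK

The effect of $m$ on DSM depends on the joint law of the noise. At low noise and for $p<n$, a change of joint law gives the entire benefit of passing from $m=1$ to $m=\infty$. For ReLU features and $p>n+d/2+O(1)$, additional noise samples are indispensable for exactness.

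Our designs use the Gaussian expectations that they reproduce, so we claim no computational saving. The constants $t_0$ and $C_*$ are not optimized, and we do not show that $C_*$ matches Theorem 3.6(a). Counting equations suggests that the threshold for the minimizer is close to $p=nm$ for every $m$ and $t$. We have proved this, to within $d/2$, only for $m=1$ and small $t$.

## References

- R. Baraniuk, M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
- C. Bayer and J. Teichmann (2006). The proof of Tchakaloff's theorem. *Proc. AMS* 134.
- T. Bonnaire, R. Urfin, G. Biroli and M. Mézard (2025). Why diffusion models don't memorize. *NeurIPS*.
- P. Bürgisser, M. Clausen and M. A. Shokrollahi (1997). *Algebraic Complexity Theory*. Springer.
- D. Chafaï and K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields* 170; arXiv:1509.02231.
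- S. Chewi, P. Gerber, P. Rigollet and P. Turner (2022). Gaussian discrepancy: a probabilistic relaxation of vector balancing. *Discrete Appl. Math.* 322.
- Y. Cho and L. Saul (2009). Kernel methods for deep learning. *NeurIPS*.
- J.-C. Deville and Y. Tillé (2004). Efficient balanced sampling: the cube method. *Biometrika* 91.
- A. J. George, R. Veiga and N. Macris (2025). Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336.
- J. Jia, L. Shen and G. Wang (2026). Couple to control: joint initial noise design in diffusion models. arXiv:2605.11311.
- V. Koltchinskii and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN*.
- H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous and T. Misiakiewicz (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
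- S. Lovett and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
- C. Meng, Y. Song, W. Li and S. Ermon (2021). Estimating high order gradients of the data distribution by denoising. arXiv:2111.04726.
- I. Reid, S. Markou, K. Choromanski, R. E. Turner and A. Weller (2024). Variance-reducing couplings for random features. arXiv:2405.16541.
- J. Saunderson, V. Chandrasekaran, P. Parrilo and A. Willsky (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33.
- A. Song (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.
- Y. Song and D. P. Kingma (2021). How to train your energy-based models. arXiv:2101.03288.
- R. Urfin, T. Bonnaire, G. Biroli and M. Mézard (2026). Double descent and malign overfitting in diffusion models. arXiv:2609.26392.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
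- B. Wang and R. Wang (2016). Joint mixability. *Math. Oper. Res.* 41.

# Supplementary Materials

## A STANDARD ESTIMATES

Below, $\xi,\xi'$ are independent standard Gaussian arrays, and Lipschitz constants refer to Frobenius norms. See Vershynin (2018) for the concentration, net and VC inequalities that we use.

**Lemma A.1.** *Let $M(\cdot)$ be a $\sigma$-Lipschitz function with values in $\mathbb R^{k\times l}$, and let $N\ge k+l$. The bound*
$$\mathbb P\big(\zeta>C\sigma(\sqrt N+r)\big)\le2e^{-r^2},\qquad r\ge0,\tag{4}$$
*holds for each of the following:*

1. *$\zeta=\|M(\xi)-\mathbb EM(\xi)\|$;*
2. *$\zeta=\delta^{-1}\|M(\xi)-M(\sqrt{1-\delta^2}\,\xi+\delta\xi')\|$, where $0<\delta\le1$;*
3. *$\zeta=\sup_s\|M_s-M_0\|$, where $M_s$ is a continuous $k\times l$ martingale such that $u^TM_sv$ has total quadratic variation at most $\sigma^2$ for all unit $u,v$.*

*Moreover, (4) implies that along any filtration, $\sup_s\mathbb E[\zeta^2\mid\mathcal F_s]\le C'\sigma^2N$ with probability at least $1-4e^{-N}$.*

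*Proof.* Cases 1 and 3 follow from the subgaussian tail of each bilinear form and a net argument. In case 2, write the two arguments as $\alpha g\pm\alpha' g'$, with $g,g'$ independent standard Gaussians and $0\le\alpha'\le\delta$. Given $g$, the difference is odd and $2\sigma\delta$-Lipschitz in $g'$, so case 1 applies. Finally, (4) gives $\mathbb E(\zeta^2-4C^2\sigma^2N)_+\le4C^2\sigma^2e^{-N}$. Apply Doob's maximal inequality to this variable. ∎

W.h.p., $W$ satisfies
$$\|W\|\le C,\qquad\sum_k(|w_k|-1)^2\le C,\qquad|w_k\cdot w_l-\mathbf 1_{k=l}|\le C\sqrt{\log d/d},$$
and the restricted isometry bound (Baraniuk et al., 2008)
$$|W^Tu|\ge|u|/2\quad\text{whenever $u$ has at most $cd$ nonzero entries.}\tag{5}$$
We fix such a $W$ in the rest of this appendix and in Appendices B and C.

Consider at most $p$ unit vectors $u_k$ with pairwise inner products $O(\sqrt{\log d/d})$. Let $f_k$ have normalized Hermite coefficient $\mu_k$ of a fixed order $r\ge3$, and let $\ell$ be affine. Projection onto the $r$-th Hermite component gives
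$$\mathrm{Var}\Big(\sum_k\alpha_kf_k(u_k\cdot\xi)+\ell(\xi)\Big)\ge\sum_{k,l}\alpha_k\alpha_l\mu_k\mu_l(u_k\cdot u_l)^r\ge\frac12\sum_k\alpha_k^2\mu_k^2,\tag{6}$$
because $\max_k\sum_{l\ne k}|u_k\cdot u_l|^r\to0$.

Under Assumption 3.1, $\varrho$ is not a polynomial, so it has a nonzero Hermite coefficient of some order $r\ge3$. Also $|\mathbb E\phi_k(\xi)|\le C\big||w_k|-1\big|$. Together with (6) and the Poincaré inequality, these facts give
$$|\mathbb E\phi(\xi)|\le C,\qquad cI\preceq\Sigma:=\mathbb E\,\phi(\xi)\phi(\xi)^T\preceq CI.\tag{7}$$

## B PROOF OF THEOREM 3.2

Constants in this appendix do not depend on $t$ or $\lambda$. Let $F=\phi(X)\in\mathbb R^{p\times n}$, let $P$ be the orthogonal projection onto $\ker F$, and set $M_{ij}=P_{ij}^2$ and $\nu=1-p/n$. We write $\|\cdot\|_\infty$ for the maximum absolute row sum.

**Lemma B.1.** *W.h.p., the $p$ singular values of $F$ lie in $[c\sqrt n,C\sqrt n]$, $\max_i|P_{ii}-\nu|=o(1)$, and $\|M^{-1}\|_\infty\le C$.*

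*Proof.* Put $f_i=\Sigma^{-1/2}\phi(x_i)$. This is a $C$-Lipschitz function of $x_i$ with $\mathbb Ef_if_i^T=I$. The Gaussian inequality $\|h-\mathbb Eh\|_{L^r}\le C\sqrt r\|\nabla h\|_{L^r}$ gives, for fixed $v$, fixed symmetric $Q$ and $r\ge2$,
$$\|f_i\cdot v\|_{L^r}\le C\sqrt r\,|v|,\qquad\|f_i^TQf_i-\mathrm{tr}\,Q\|_{L^r}\le Cr\|Q\|_F.\tag{8}$$

**Singular values.** The upper bound follows from Lemma A.1 and (7). For the lower bound we use Theorem 1.5 of Chafaï and Tikhomirov (2018). It concerns $N$ i.i.d. centered isotropic vectors in $\mathbb R^p$, with $p/N$ bounded away from $0$ and $1$. It assumes that their squared one-dimensional marginals are uniformly integrable, and that $\mathbb P(|\Pi f|^2\ge r+o(r))=o(1)$ uniformly over projections $\Pi$ of rank $r\to\infty$. Its conclusion is
$$\mathbb E\,\lambda_{\min}\Big(\sum_{i\le N}f_if_i^T\Big)\ge(1-o(1))(\sqrt N-\sqrt p)^2.$$
By (8), the hypotheses hold after multiplying the $f_i$ by independent signs. The square root of $\lambda_{\min}$ is $C$-Lipschitz in $X$, so $\lambda_{\min}\ge cn$ w.h.p.

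Split the indices into a bounded number of sets of size at most $\nu n/4$, and apply this bound after deleting any two sets. Let $R$, $R_i$ and $R_{ik}$ be the inverses of $\sum_lf_lf_l^T$ with no index, with $i$, and with $i,k$ omitted. W.h.p. they all have norm at most $C/n$.

**Entries of $P$.** Let $\tilde O$ denote a bound up to a power of $\log n$ that holds w.h.p. for all indices simultaneously. The Sherman–Morrison formula gives
$$P_{ii}=(1+f_i^TR_if_i)^{-1},\qquad P_{ij}=-P_{ii}\,f_i^TR_if_j\quad(j\neq i).$$
By (8), $f_i^TR_if_i=\mathrm{tr}\,R+\tilde O(n^{-1/2})$. Since $\mathrm{tr}\,P=\nu n$, we get $P_{ii}=\nu+\tilde O(n^{-1/2})$.

Fix $i\ne k$, and for $j\notin\{i,k\}$ let $r_j=R_{ik}f_j$. Then $|r_j|\le Cn^{-1/2}$, and $f_i\cdot r_j$, $f_k\cdot r_j$ and $f_i^TR_{ik}f_k$ are all $\tilde O(n^{-1/2})$. Applying Sherman–Morrison again,
$$P_{ij}=-\nu f_i\cdot r_j+\tilde O(n^{-1}),\qquad|Rf_j-r_j|=\tilde O(n^{-1}).$$
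Define $\rho_j=|Rf_j|^2$, and let $H_{ij}=P_{ij}^2-\nu^2\rho_j$ for $j\ne i$, with $H_{ii}=0$. Then
$$H_{ij}=\nu^2\big((f_i\cdot r_j)^2-|r_j|^2\big)+\tilde O(n^{-3/2})=\tilde O(n^{-1}),$$
and the same holds with $k$ in place of $i$. Hence
$$(HH^T)_{ik}=\nu^4(f_i^TQf_i-\mathrm{tr}\,Q)+\tilde O(n^{-3/2}),\qquad Q=\sum_{j\ne i,k}\big((f_k\cdot r_j)^2-|r_j|^2\big)r_jr_j^T.$$
The matrix $Q$ is independent of $f_i$. Since $\sum_jr_jr_j^T=R_{ik}$, we have $\|Q\|=\tilde O(n^{-2})$ and $\|Q\|_F=\tilde O(n^{-3/2})$. By (8), the off-diagonal entries of $HH^T$ are $\tilde O(n^{-3/2})$. Its diagonal entries are $\tilde O(n^{-1})$, so $\|H\|=\tilde O(n^{-1/4})$. Each row of $H^2$ therefore has Euclidean norm $\tilde O(n^{-3/4})$, which gives $\|H^2\|_\infty=o(1)$.

**Inverting $M$.** We have $\sum_j\rho_j=\mathrm{tr}\,R\le C$ and $\sum_jP_{ij}^2=P_{ii}$. Thus $\|H\|_\infty\le C$ and, with errors measured in $\|\cdot\|_\infty$,
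$$M=\nu^2I+\nu^2\mathbf 1\rho^T+H+o(1),\qquad M\mathbf 1=\nu\mathbf 1+o(1).$$
It follows that $M(I-\nu\mathbf 1\rho^T)(\nu^2I-H)=\nu^4I+o(1)$. This proves $\|M^{-1}\|_\infty\le C$. ∎

We view operators on $\mathbb R^{d\times n}$ as $n\times n$ arrays of $d\times d$ blocks, one block index per column. Let $J^0:\mathbb R^{d\times n}\to\mathbb R^{d\times p}$ be the map $Z\mapsto ZF^T$.

**Lemma B.2.** *There is a constant $\eta>0$ such that the following holds on the event of Lemma B.1, for large $d$. For every linear map $J$ with $\|J-J^0\|<2\eta\sqrt n$, there is an operator $\sigma(J)$ on $\mathbb R^{d\times n}$, smooth in $J$, such that $J\sigma=0$, $\|\sigma\|^2\le2/\nu$, and every diagonal block of $\sigma\sigma^T$ is $I_d$.*

*Proof.* For small $\eta$, the map $J$ is onto. The projection $\Pi=I-J^T(JJ^T)^{-1}J$ is within $C\eta$ of the projection $\Pi^0$ with blocks $P_{ij}I_d$.

For symmetric block-diagonal $D$, let $\mathcal M_\Pi(D)$ be the block-diagonal part of $\Pi D\Pi$. Equip such matrices with the operator norm. Since $\mathcal M_{\Pi^0}(D)_i=\sum_jM_{ij}D_j$, the inverse of $\mathcal M_{\Pi^0}$ has norm at most $\|M^{-1}\|_\infty$. Also $\|\mathcal M_\Pi-\mathcal M_{\Pi^0}\|\le C\eta$. Hence $\|\mathcal M_\Pi^{-1}\|\le C$ for small $\eta$.

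Now $\|\mathcal M_\Pi(I/\nu)-I\|\le C\eta+o(1)$. So $D=\mathcal M_\Pi^{-1}(I)$ is within $1/(2\nu)$ of $I/\nu$ when $\eta$ is small, and in particular it is positive definite. Take $\sigma=\Pi D^{1/2}$. ∎

**Proof of Theorem 3.2.** Write $\hat A=\hat A^\infty$ and $\Phi(Z)=\phi(aX+bZ)$. The map $\Phi$ is $Cb$-Lipschitz. Define
$$G(Z)=(\hat A\Phi(Z)+Z)\,\Phi(Z)^T=n\big(\hat AU^1+(V^1)^T\big).$$
For $s\in[0,1]$, let $G_s(Z)=\mathbb EG(Z+\sqrt{1-s}\,\xi)$, and define $\Phi_s$ in the same way. By (2), $G_0(0)=-n\lambda\hat A$. Therefore
$$G(Z)=G_0(0)\quad\Longrightarrow\quad\hat A^1=\hat A^\infty.\tag{9}$$

**Size of $\hat A$.** By case 2 and the last part of Lemma A.1, w.h.p. over $X$,
$$\|\Phi_0(0)-F\|\le Cb\sqrt n.\tag{10}$$
For small $t_0$, this gives $U^\infty\succeq\Phi_0(0)\Phi_0(0)^T/n\succeq cI$. Then (2) and (3) give $\|\hat A\|\le Cb$.

**The Jacobian.** Let $\phi_i$ be the $i$-th column of $\Phi(Z)$, and let $D_i=\mathrm{diag}\,\varrho'(W(ax_i+bz_i))$. For almost every $Z$, the gradient of $\langle\Lambda,G(Z)\rangle$ in $z_i$ is
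$$\Lambda\phi_i+bW^TD_i\big(\hat A^T\Lambda\phi_i+\Lambda^T(\hat A\phi_i+z_i)\big).$$
Summing squares over $i$, and using $\|F\|\le C\sqrt n$, gives
$$\|DG(Z)-J^0\|\le C\|\Phi(Z)-F\|+Cb(\sqrt n+\|Z\|).$$
Average this inequality over $Z+\sqrt{1-s}\,\xi$ and use case 1 of Lemma A.1. For $s<1$, the Jacobian $J_s=DG_s$ satisfies
$$\|J_s(Z)-J^0\|\le C\|\Phi_s(Z)-F\|+Cb(\sqrt n+\|Z\|).\tag{11}$$

**The design.** Let $B$ be a standard Brownian motion in $\mathbb R^{d\times n}$. Starting from $Z_0=0$, solve
$$\mathrm dZ_s=\sigma(J_s(Z_s))\,\mathrm dB_s$$
until the first time $\tau<1$ at which $\|J_s(Z_s)-J^0\|\ge\eta\sqrt n$. Put $\tau=1$ if there is no such time. Before $\tau$ the coefficient is bounded and locally Lipschitz, so the solution exists. After $\tau$, let $\mathrm dZ_s=\mathrm dB_s$.

Each column of $Z_s$ is a continuous martingale with covariation $sI_d$. By Lévy's characterization it is a standard Brownian motion, so the law of $Z_1$ is a design.

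Both $G_s$ and $\Phi_s$ are sums of functions of single columns, each solving the backward heat equation. Correlations between columns therefore do not enter Itô's formula, and
$$\mathrm dG_s(Z_s)=J_s(Z_s)\,\mathrm dZ_s,\qquad\mathrm d\Phi_s(Z_s)=D\Phi_s(Z_s)\,\mathrm dZ_s.$$
The first differential vanishes before $\tau$. Since $\|\sigma\|\le C$, the bilinear forms of $\Phi_s(Z_s)$ and of $Z_s$ have quadratic variation at most $Cb^2$ and $C$, respectively. By Lemma A.1, with probability at least $1-e^{-d}$,
$$\sup_s\|\Phi_s(Z_s)-\Phi_0(0)\|\le Cb\sqrt n,\qquad\sup_s\|Z_s\|\le C\sqrt n.$$
By (10) and (11), this implies $\sup_{s<1}\|J_s(Z_s)-J^0\|\le Cb\sqrt n$. Choose $t_0$ so that $Cb<\eta$. Then $\tau=1$, and continuity at $s=1$ gives $G(Z_1)=G_0(0)$. Now apply (9). ∎

**Proof of Corollary 3.3.** The number $\mathcal E_{\rm test}(A)^{1/2}$ is within $1$ of $\|A\Sigma^{1/2}\|_F/(b\sqrt d)$. The first claim follows from $\|\hat A^\infty\|\le Cb$.

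With independent noise, w.h.p. $\|ZF^T\|_F\ge cn\sqrt d$, $\|Z\|_F\le2\sqrt{nd}$ and $\|\Phi(Z)-F\|\le Cb\sqrt n$. Thus $\|V^1\|_F\ge(c-Cb)\sqrt d$ and $\|U^1+\lambda I\|\le C$. For small $t_0$ we get $\|\hat A^1\|_F\ge c\sqrt d$. The second claim follows from (7) and $b^2\le2t$. ∎

## C PROOF OF THEOREM 3.4

### C.1 A general coupling lemma

Let $G^j:\mathbb R^{N_j}\to\mathbb R^k$, for $j\le2q$, be locally Lipschitz with derivatives of polynomial growth. Put $G^j_s(x)=\mathbb EG^j(x+\sqrt{1-s}\,\xi)$. Along a path $B^j$, let $J^j_s=DG_s^j(B^j_s)$ and $S^j_s=J^j_s(J^j_s)^T$.

Fix $\omega>0$, $K\ge1$ and $\epsilon\in(0,1)$. Call the path *regular* if
$$S^j_s\preceq K\omega I\quad(0\le s<1),\qquad S^j_s\succeq\omega I\quad(1-\epsilon\le s<1).$$

**Lemma C.1.** *Suppose that $q\ge10K/\epsilon$, and that for each $j$ a standard Brownian path is regular with probability at least $1-\gamma$. Then there is a coupling of vectors $\xi^j\sim\mathcal N(0,I_{N_j})$ such that $\sum_jG^j(\xi^j)=\sum_j\mathbb EG^j(\xi^j)$ with probability at least $1-2q\gamma$.*

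*Proof.* Rescale so that $\omega=1$. Divide the indices into teams $\mathcal A$ and $\mathcal B$ of size $q$. Run independent Brownian motions $B^j$ up to time $1-\epsilon$. For $u\in[0,\epsilon]$ and $s(u)=u(1-\epsilon)/\epsilon$, the early error of team $\mathcal B$ is the martingale
$$Y_u=\sum_{j\in\mathcal B}\big(G^j_{s(u)}(B^j_{s(u)})-G^j_0(0)\big).$$
Its covariation rate is $T_u=\frac{1-\epsilon}\epsilon\sum_{j\in\mathcal B}S^j_{s(u)}$.

We now continue the paths of team $\mathcal A$. Evaluate $J^j$ and $S^j$ at time $1-\epsilon+u$, let sums range over $\mathcal A$, and set
$$\tilde S^j=S^j-\frac{T_u}{q^2},\qquad R^j=\frac q{q-2}\Big(\tilde S^j-\frac1{q(q-1)}\sum_l\tilde S^l\Big).$$
As long as
$$\tfrac12I\prec S^j\prec2KI\quad(j\in\mathcal A),\qquad T_u\prec(2qK/\epsilon)I,\tag{12}$$
each $R^j$ is positive definite, because $\frac12-\frac{2K}{q\epsilon}-\frac{2K}{q-1}>0$. With fresh independent Brownian motions $\zeta^j,\tilde\zeta^j$, solve
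$$\mathrm dM^j=(R^j)^{1/2}\mathrm d\zeta^j-\frac1q\sum_l(R^l)^{1/2}\mathrm d\zeta^l-\frac1q\,\mathrm dY,$$
$$\mathrm dB^j=(J^j)^T(S^j)^{-1}\mathrm dM^j+\big(I-(J^j)^T(S^j)^{-1}J^j\big)\mathrm d\tilde\zeta^j.$$
The coefficients are bounded and locally Lipschitz while (12) holds. From the first time that (12) fails, let $\mathrm dB^j=\mathrm d\tilde\zeta^j$.

The covariation rate of $M^j$ is
$$(1-2/q)R^j+q^{-2}\sum_lR^l+q^{-2}T_u=S^j,$$
so that of $B^j$ is $I$. The early paths of team $\mathcal A$ are independent of all the driving processes, and may be included in the initial $\sigma$-field. By Lévy's characterization, the continuation of each $B^j$ has Brownian increments independent of its early path. Hence $B^j$ is a standard Brownian motion on $[0,1]$. While (12) holds, Itô's formula gives
$$\sum_{j\in\mathcal A}\mathrm dG^j_s(B^j_s)=\sum_{j\in\mathcal A}J^j\mathrm dB^j=\sum_{j\in\mathcal A}\mathrm dM^j=-\mathrm dY.$$

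Continue team $\mathcal B$ in the same way, using the early paths of $\mathcal A$ and new auxiliary motions. By a union bound, all $2q$ paths are regular with probability at least $1-2q\gamma$. On that event (12) never fails for either team, so each team's late increment cancels the other's early error. Take $\xi^j=B^j_1$. ∎

### C.2 Grouping the noise samples

Let $v(x,z)=(\phi(ax+bz),z)\in\mathbb R^{p+d}$. The loss (1) is an affine function of $\sum_{i,j}v(x_i,z_{ij})v(x_i,z_{ij})^T$. It suffices to make this sum equal to its mean.

We use a small constant $\delta$, put $\epsilon=\delta^4$, and then choose a large integer $L$. From now on $c,C$ may depend on $t$, $\psi_p$ and $\min(\psi_n,1)$. They do not depend on $\delta$ or $L$, except in exponents of failure probabilities.

Let $n_0=\min(n,d)$. Split the data into $\lfloor n/n_0\rfloor$ *blocks* with sizes in $[n_0,2n_0]$. Split the noise indices $1,\dots,m$ into $\lfloor m/2\rfloor$ pairs. If $m$ is odd, set $z_{im}=z_{i1}$. A *batch* is a block together with one pair of noise indices. A *group* is a union of between $L$ and $2L$ batches.

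A group thus contains $N\in[Ln_0,4Ln_0]$ noise pairs $e$, each attached to a data point $x_e$. We take $L$ large enough that $N\ge16(p+d)$. Within a group, use independent standard Gaussians $\xi_e,\xi'_e$ and set
$$z_e=\xi_e,\qquad z'_e=\sqrt{1-\delta^2}\,\xi_e+\delta\xi'_e.\tag{13}$$
With $v_e=v(x_e,z_e)$ and $v'_e=v(x_e,z'_e)$, the function attached to the group is
$$G=\frac12\sum_e\big(\varpi_ev_ev_e^T+v'_ev_e'^T\big).\tag{14}$$
It takes values in the space of symmetric matrices. The weight $\varpi_e\in\{1,2\}$ accounts for the repeated sample when $m$ is odd.

The two points of a pair switch a fraction of order $\delta$ of the ReLU units. This changes the gradient by order $\sqrt\delta$, while the features change only by order $\delta$. We use this difference of scales to bound the Jacobian from below.

### C.3 The features on a kink

For a unit $k$, let $\hat w=w_k/|w_k|$ and $\tau_i=\hat w\cdot x_i$, and let $\perp$ denote projection orthogonal to $\hat w$. For Gaussian $z$, put $z^*=z^\perp-(a\tau_i/b)\hat w$. Then $ax_i+bz^*$ lies on the kink $\{y:w_k\cdot y=0\}$.

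By Hoeffding's inequality, Lemma A.1 and (7), the following hold w.h.p. over $X$, for every block $I$.

- **(X1)** For all $k\ne l$ and both signs, at least $c|I|$ indices $i\in I$ have $\pm\tau_i\in[\frac12,1]$ and $w_l^\perp\cdot x_i\in[1,2]$.
- **(X2)** The matrix with columns $\bar v_i=\mathbb E_zv(x_i,z)$, $i\in I$, has norm at most $C\sqrt{|I|}$.

We fix such an $X$.

**Lemma C.2.** *For every unit $k$, block $I$ and unit vector $\theta\in\mathbb R^{p+d}$, at least $c|I|$ indices $i\in I$ satisfy $|\tau_i|\le1$ and $\mathbb P(|\theta\cdot v(x_i,z^*)|\ge c)\ge c$.*

*Proof.* Consider only indices with $|\tau_i|\le1$, and let $h_i(\theta)=\|\theta\cdot v(x_i,z^*)\|_{L^2}$. Since $v$ is $C$-Lipschitz in $z$, the corresponding $L^4$ norm is at most $h_i(\theta)+C$. By the Paley–Zygmund inequality, it suffices to find $c|I|$ indices with $h_i(\theta)\ge c$.

For any vector $\theta'$ we have $h_i(\theta')\le|\theta'\cdot\bar v_i|+C|\theta'|$. So (X2) gives
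$$\sum_ih_i(\theta')^2\le C|I||\theta'|^2.\tag{15}$$
Decompose $\theta=\theta_1+\theta_2+\theta_3$ orthogonally. Here $\theta_1$ multiplies the features $\phi_l$ with $l\ne k$, $\theta_2$ multiplies $z^\perp$, and $\theta_3=(\alpha,\alpha')$ multiplies $(\phi_k,\hat w\cdot z)$. On the kink, the last part is the constant $-\kappa\alpha-\alpha'a\tau_i/b$. We derive three lower bounds, each valid for at least $c|I|$ indices.

1. The third normalized Hermite coefficient of $g\mapsto\varrho(u+\sigma g)$ is $-u\varphi(u/\sigma)/\sqrt6$, where $\varphi$ is the Gaussian density. Let $\mu_{il}$ be its value at $u=aw_l^\perp\cdot x_i$ and $\sigma=b|w_l^\perp|$. By (6), $h_i(\theta)^2\ge\frac12\sum_l\theta_{1,l}^2\mu_{il}^2$. The $\mu_{il}$ are bounded, and (X1) gives $\sum_i\mu_{il}^2\ge c|I|$ for every $l$. Thus $h_i(\theta)\ge c|\theta_1|$ for at least $c|I|$ indices.
2. Comparing standard deviations gives $h_i(\theta)\ge|\theta_2|-C|\theta_1|$ for every index under consideration.
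3. Choose the sign in (X1) so that the two terms of the constant have the same sign. Its modulus is then at least $c|\theta_3|$ for $c|I|$ indices. By (15) and Markov's inequality, at least half of these satisfy $h_i(\theta)\ge c|\theta_3|-C(|\theta_1|+|\theta_2|)$.

Since $|\theta|=1$, the largest of the three bounds is at least a positive constant. ∎

### C.4 Regularity of a group

**Lemma C.3.** *For small enough $\delta$ and large enough $L$, a Brownian path for the function (14) satisfies the following with probability at least $1-e^{-cd}$:*
$$S_s\preceq CNI\quad(0\le s<1),\qquad S_s\succeq c\delta^3NI\quad(1-\epsilon\le s<1).$$

*Proof.* Let $z_e(s),z'_e(s)$ be the Brownian versions of (13), with endpoints $z_e,z'_e$. Let $\mathbb E_s$ denote conditional expectation at time $s$. Put $u_{ek}(s)=w_k\cdot(ax_e+bz_e(s))$, and define $u'_{ek}(s)$ likewise. Each event below has probability at least $1-e^{-cd}$.

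**Norm bounds.** Let $\Psi$ and $\Psi'$ have columns $v_e$ and $v'_e$. By (X2) and Lemma A.1, for all $s$,
$$\mathbb E_s\big(\|\Psi\|^2+\|\Psi'\|^2\big)\le CN,\qquad\mathbb E_s\|\Psi-\Psi'\|^2\le C\delta^2N.\tag{16}$$
Case 3 of that lemma, applied on $[1-\epsilon,1]$, gives
$$\sup_{s\ge1-\epsilon}\|\mathbb E_s\Psi-\Psi\|\le C\delta^2\sqrt N.\tag{17}$$
Also, the $d\times N$ Gaussian matrix $[z_e]$ has smallest singular value at least $\sqrt N/2$.

**Few units can switch.** Let $T_e(s)$ be the set of $k$ for which $u_{ek}(s)$ and $u'_{ek}(s)$ are neither both at least $\delta$ nor both at most $-\delta$. We claim that
$$|T_e(s)|\le C\sqrt\delta\,d\qquad\text{for all $e$ and all $s\ge1-\epsilon$.}\tag{18}$$
At these times $z_e(s)$ and $z'_e(s)$ stay within $C\delta\sqrt d$ of $z_e$. So at most $C\delta d$ units have $u_{ek}(s)$ or $u'_{ek}(s)$ farther than $\sqrt\delta$ from $u_{ek}(1)$. Every other unit of $T_e(s)$ has $|u_{ek}(1)|\le2\sqrt\delta$.

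Bound the number of the latter units by $\sum_kf(u_{ek}(1))$, where $f$ is a $\delta^{-1/2}$-Lipschitz cutoff equal to $1$ on $[-2\sqrt\delta,2\sqrt\delta]$ and supported in $[-3\sqrt\delta,3\sqrt\delta]$. This sum has mean at most $C\sqrt\delta\,d$ and is $C\sqrt{d/\delta}$-Lipschitz in $z_e$. Gaussian concentration proves (18).

**Every unit switches often.** Let $O_e$ be the set of $k$ such that $u_{ek}(s)\in[\delta,4\delta]$ and $u'_{ek}(s)\le-\delta$ throughout $[1-\epsilon,1]$. Then $O_e\subset T_e(s)$ at these times. We claim that
$$\sum_{e:\,k\in O_e}(\theta\cdot v_e)^2\ge c\delta N|\theta|^2\qquad\text{for all $k$ and $\theta$.}\tag{19}$$
Suppose $|\hat w\cdot x_e|\le1$. At time $1-\epsilon$, we have $u_{ek}\in[2\delta,3\delta]$ with probability at least $c\delta$. Given this, (13) shows that $u'_{ek}\le-2\delta$ with probability at least $c$. With probability at least $1/2$, both then move by less than $\delta$ in the remaining time $\delta^4$. Thus $\mathbb P(k\in O_e)\ge c\delta$.

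This event involves only components along $\hat w$, so it is independent of $z_e^*$. On it, $|v_e-v(x_e,z_e^*)|\le C\delta$. For small $\delta$, Lemma C.2 gives, for every unit vector $\theta$,
$$\sum_e\mathbb P\big(k\in O_e,\ |\theta\cdot v_e|\ge c\big)\ge c\delta N.$$
We now use the small-ball argument of Koltchinskii and Mendelson (2015). The pairs are independent, and the sets $\{v:|\theta\cdot v|\ge c\}$ have VC dimension at most $Cd$. By symmetrization, the VC bound and bounded differences, the corresponding counts differ from their means by at most $C\sqrt{Nd}$, uniformly in $\theta$ and $k$. Taking $L\ge C/\delta^2$ proves (19).

**The Jacobian.** Let $\Lambda$ be symmetric with $\|\Lambda\|_F=1$. Let $\Lambda_1$ be its first $p$ rows, $\Lambda_2$ its last $d$ rows, and $\Lambda_{22}$ its lower right $d\times d$ block. With $D_e=\mathrm{diag}(\mathbf 1\{u_{ek}(1)>0\})$, the gradient of $\frac12v_e^T\Lambda v_e$ in $z_e$ is
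$$\gamma_e=bW^TD_e\Lambda_1v_e+\Lambda_2v_e.$$
Define $D'_e$ and $\gamma'_e$ likewise. Let $\Gamma$ and $\Gamma'$ have columns $\mathbb E_s\gamma_e$ and $\mathbb E_s\gamma'_e$. The linear map (13) has singular values in $[\delta/2,2]$, so
$$c\delta\big(\|\Gamma\|_F+\|\Gamma'\|_F\big)\le|J_s^T\Lambda|\le C\big(\|\Gamma\|_F+\|\Gamma'\|_F\big).\tag{20}$$
With (16), this proves the upper bound on $S_s$.

Now let $s\ge1-\epsilon$, and let $\Xi$ have columns $\mathbb E_s[(D_e-D'_e)\Lambda_1v_e]$. We have
$$\gamma_e-\gamma'_e=bW^T(D_e-D'_e)\Lambda_1v_e+(bW^TD'_e\Lambda_1+\Lambda_2)(v_e-v'_e).$$
So (16) gives $\|\Gamma-\Gamma'-bW^T\Xi\|_F\le C\delta\sqrt N$.

Write subscripts $T$ and $O$ for restriction to the entries $(k,e)$ with $k\in T_e(s)$ and $k\in O_e$. A preactivation at distance at least $\delta$ from zero has a different sign at time $1$ with conditional probability at most $C\epsilon/\delta^2=C\delta^2$. Up to that probability, $(D_e-D'_e)_{kk}$ equals $0$ off $T$ and $1$ on $O$. The Cauchy–Schwarz inequality, (16) and (17) give
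$$\|\Xi-\Xi_T\|_F\le C\delta\sqrt N,\qquad\|\Xi_O-(\Lambda_1\Psi)_O\|_F\le C\delta\sqrt N.$$
For small $\delta$, (18) allows us to apply (5) to each column of $\Xi_T$. Thus $\|W^T\Xi_T\|_F\ge\frac12\|\Xi_T\|_F\ge\frac12\|\Xi_O\|_F$. Applying (19) with $\theta$ equal to the $k$-th row of $\Lambda_1$, and summing over $k$, we obtain
$$\|\Gamma-\Gamma'\|_F\ge\big(c\sqrt\delta\,\|\Lambda_1\|_F-C\delta\big)\sqrt N.\tag{21}$$

It remains to treat small $\Lambda_1$. By symmetry, the lower left block of $\Lambda$ has Frobenius norm at most $\|\Lambda_1\|_F$. Hence $\|\Lambda_{22}\|_F\ge1-2\|\Lambda_1\|_F$, and (16) gives $\|\Gamma-\Lambda_{22}[\mathbb E_sz_e]\|_F\le C\|\Lambda_1\|_F\sqrt N$. By (17), the smallest singular value of $[\mathbb E_sz_e]$ is at least $\sqrt N/4$. Therefore
$$\|\Gamma\|_F\ge\big(\tfrac14-C_1\|\Lambda_1\|_F\big)\sqrt N\tag{22}$$
for a constant $C_1$ independent of $\delta$.

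Use (22) if $\|\Lambda_1\|_F\le1/(8C_1)$, and (21) otherwise. For small $\delta$, both cases give $\|\Gamma\|_F+\|\Gamma'\|_F\ge c\sqrt{\delta N}$. The lower bound on $S_s$ follows from (20). ∎

**Proof of Theorem 3.4.** Group sizes differ by a factor of at most four. By Lemma C.3, every group is therefore regular with probability at least $1-e^{-cd}$, with a common $\omega$ and with $K=C\delta^{-3}$.

The number of batches is $N_b=\lfloor n/n_0\rfloor\lfloor m/2\rfloor\ge nm/(6d)$. Put $q=\lfloor N_b/(2L)\rfloor$. If $C_*$ is large enough, then $q\ge10K/\epsilon$. Since $2qL\le N_b\le4qL$, the batches can be divided into $2q$ groups.

Apply Lemma C.1 to these groups. By (13), every noise vector is standard Gaussian. Since $q$ is bounded, the sum of the functions (14) equals its mean with probability at least $1-e^{-cd}$. On this event $\mathcal L^m=\mathcal L^\infty$. ∎

## D PROOF OF THEOREM 3.6

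Call $W$ *general* if every set of at most three of its rows is linearly independent. For $d\ge3$, general matrices form an open set of full measure. Let $\theta_{kl}(W)\in(0,\pi)$ be the angle between $w_k$ and $w_l$, for $k<l$.

**Lemma D.1.** *If a real polynomial $Q$ satisfies $Q(W,\theta(W))=0$ on a nonempty open set of general matrices, then $Q=0$.*

*Proof.* Fix $W$ in the set. Rotate $w_1$ in the plane spanned by $w_1$ and $w_2$, and parametrize the rotation by the oriented angle $\alpha\in\mathbb R$ from $w_2$. No other row lies in this plane. Hence $W(\alpha)$ and the collection $\theta'(\alpha)$ of all angles other than $\theta_{12}$ are analytic and $2\pi$-periodic on $\mathbb R$.

The analytic function $Q(W(\alpha),\alpha,\theta'(\alpha))$ vanishes near $\alpha=\theta_{12}(W)$, and so it vanishes everywhere. The one-variable polynomial $Q(W,\cdot,\theta'(W))$ therefore vanishes at $\theta_{12}(W)+2\pi j$ for every integer $j$. Its coefficients must be zero.

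Each coefficient gives a polynomial identity on the same open set, involving one angle fewer. Repeating the argument leaves polynomials in $W$ alone that vanish on an open set. ∎

**Lemma D.2.** *Let $\mathbb F\subset\mathbb R$ be a countable field. Almost surely, the $\binom p2$ numbers $U^\infty_{kl}$, $k<l$, are algebraically independent over the field $\mathbb F(W,X)$ generated by the entries of $W$ and $X$.*

*Proof.* By countability, it suffices to show that a fixed nonzero polynomial $Q(W,X,U)$ is almost surely nonzero at $U=(U_{kl}^\infty(W,X))_{k<l}$.

Each $U^\infty_{kl}$ is an average of integrals against nondegenerate bivariate Gaussian densities. It is therefore analytic for general $W$ and all $X$. If $Q$ vanished with positive probability, it would vanish on $\Omega\times\mathbb R^{d\times n}$ for some open ball $\Omega$ of general matrices.

Let $Q_r$ be the nonzero homogeneous part of $Q$ of lowest degree $r$ in $X$. Replace $X$ by $\tau X$, divide by $\tau^r$ and let $\tau\to0$. This gives $Q_r(W,X,U^\infty(W,0))=0$. Fix $X$ such that $Q_r(\cdot,X,\cdot)\ne0$. We conclude that the functions $U^\infty_{kl}(W,0)$ on $\Omega$ are algebraically dependent over $\mathbb R(W)$.

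The arc-cosine formula (Cho and Saul, 2009) gives
$$U^\infty_{kl}(W,0)=\frac{b^2}{2\pi}\Big[\sqrt{|w_k|^2|w_l|^2-(w_k\cdot w_l)^2}+(\pi-\theta_{kl})\,w_k\cdot w_l\Big]-\kappa^2b(|w_k|+|w_l|)+\kappa^2.$$
Thus each function $\theta_{kl}$ is algebraic over $\mathbb R(W,U^\infty_{kl}(W,0))$. The angles would then have transcendence degree less than $\binom p2$ over $\mathbb R(W)$, contradicting Lemma D.1. ∎

**Proof of Theorem 3.6.** Take $\mathbb F=\mathbb Q(a,b,\kappa,\lambda)$ and $\mathbb K=\mathbb F(W,X)$. Work on the event of Lemma D.2, with $W$ of full rank. Let $Z$ be any array of noise vectors.

Each value $\varrho(u)$ is either $u-\kappa$ or $-\kappa$. So the entries of $U^m$, $V^m$ and $\hat A^m$ lie in $\mathbb K(Z)$, which has transcendence degree at most $nmd$ over $\mathbb K$.

(a) If $\mathcal L^m-\mathcal L^\infty$ is constant, then $U^m=U^\infty$. Lemma D.2 gives $\binom p2\le nmd$.

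(b) Suppose $\hat A^m=\hat A^\infty=A$. In (3) every $\beta_k$ is positive, so $A$ has rank $\min(p,d)$. The matrix $U^\infty$ is a symmetric solution of
$$A(U+\lambda I)=-(V^\infty)^T.$$
This is a linear system over $\mathbb K(Z,\beta)$. Two solutions differ by a symmetric matrix with range in $\ker A$, so the solution space has dimension at most $(p-d)(p-d+1)/2$. Comparing transcendence degrees,
$$\binom p2\le nmd+p+\frac{(p-d)(p-d+1)}2.\tag{23}$$
This rearranges to (b).

Finally, suppose that $Z$ is independent of $(X,W)$. Condition on $Z$ and include its entries in $\mathbb F$. Equal minimizers would then imply (23) with $nmd$ replaced by $0$, that is, $p(d-2)\le d(d-1)/2$. This is false when $p\ge d\ge4$. ∎
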